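# WHEN DOES PREIMAGE STATE DISTRIBUTION MATCHING IMPROVE THE POLICY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the policy improvement theorem for goal-preimage matching (PIM; Anonymous, 2026, Theorem 1). **The theorem is false as stated, so it has no proof at full strength, simple or otherwise.** For every discount factor and every differentiable, strictly convex $f$, we give a four-state MDP in which exact $f$-divergence matching makes every full-support policy worse. With the KL divergence, the iterates converge to the worst policy. We then prove two corrected versions. The first keeps the algorithm and gives an explicit improvement factor. It requires deterministic transitions, an action that stays at the goal, and a curvature condition satisfied by both KL divergences. None of these three assumptions can be dropped. The second changes the target distribution, holds in every finite MDP, and has a proof of a few lines.

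## 1 INTRODUCTION

A familiar principle in reinforcement learning is that imitating one's own successes improves the policy. Anonymous (2026) applies this principle to states. PIM computes the distribution of states that precede the goal, then finds the policy whose occupancy measure is closest to it. This target gives the goal more mass than the current policy does, and Theorem 1 of that paper asserts that the new policy must do so too. However, the target also reweights all the other states, and the dynamics couple their masses. We therefore ask: *when does the extra goal mass survive projection onto the achievable occupancy measures?*

We make three contributions:

- We disprove the improvement theorem and its convergence corollary, and locate the invalid step in the original proof (Theorem 1).
- We prove the claimed improvement for the unchanged algorithm under three additional assumptions, with an explicit factor independent of $f$ (Theorem 2). Removing any one assumption makes the conclusion false (Sec. 5).
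- We show that flattening the target away from the goal restores improvement in all finite MDPs and, for KL, the claimed convergence rate (Proposition 3 and Corollary 4).

## 2 RELATED WORKS

**Matching successful actions.** Reweighting actions by their values improves the policy and converges to an optimum (Štrupl et al., 2022; Brun & Sun, 2026). Štrupl et al. (2022) and Russo (2026) express the gain through the variance of the action values. Our factor has a similar form, with an entropy in place of the variance. Their update has a closed form at each state, whereas PIM solves a global projection problem.

**Matching successful states.** Conditioning on success can select lucky transitions that no policy can reproduce (Paster et al., 2022; Brandfonbrener et al., 2022). For deterministic episodic problems, Russo (2026) observes that the success-conditioned occupancy is achievable. Tsao et al. (2026) show that, in deterministic environments, maximizers of a success-visitation reward also maximize the outcome reward. The discounted preimage, however, need not be achievable even with deterministic transitions. Closest to our negative result, Agrawal et al. (2026) show that a natural-gradient step toward a better teacher can lower reward. Our examples concern exact minimization over all policies.

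**Proof techniques.** The last step in our proof of Theorem 2 adapts the inequality of Friedland & Karlin (1975), which weights a nonnegative matrix by its left and right Perron vectors. Corollary 4 is the standard mirror descent argument on occupancy measures (Zimin & Neu, 2013; Neu et al., 2017). We prove both in the form we need.

## 3 PRELIMINARIES

**Notation.** Fix a finite MDP with goal $g$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. Let $\pi$ be the current policy and $P$ its state transition matrix. We say that $\pi$ has *full support* if it gives every action positive probability at every state.

**Discounted occupancy measure.** Following Anonymous (2026), write $a(s)=p^\pi_\gamma(s)$ and $b(s)=p^\pi_\gamma(g\mid s)$. These satisfy

$$a=(1-\gamma)\rho+\gamma aP,\qquad b=(1-\gamma)\mathbb 1_g+\gamma Pb,\qquad \rho\cdot b=a(g).\tag{1}$$

The occupancy measures of all policies form a polytope (Puterman, 1994). Let $p^*$ be the largest goal occupancy on it.

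**Preimage matching.** The preimage is $c(s)=a(s)b(s)/Z$, where $Z=\sum_s a(s)b(s)$. One PIM step returns a policy whose occupancy $d$ minimizes

$$D_f(d\,\|\,c)=\sum_{s:\,c(s)>0}c(s)\,f\big(d(s)/c(s)\big).$$

As in the original analysis, the minimum is over occupancy measures supported in $\operatorname{supp}(c)$, and the step is defined when this set is nonempty. In our counterexamples $c$ is positive everywhere, so they do not depend on this convention.

Throughout, $f$ is strictly convex and differentiable on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0+)$. The original proof also uses a strictly increasing $f'$. The minimizer $d$ is then unique. "KL" means $f(x)=x\log x$.

## 4 POLICY IMPROVEMENT BY PREIMAGE MATCHING

### 4.1 The original claim

**Claim** (Anonymous, 2026, Theorem 1). *If $\pi$ is suboptimal and has full support, then $d(g)\ge\min\{C\,a(g),p^*\}$ for some $C>1$.*

Such a policy has $0<a(g)<p^*$, so the claim is equivalent to $d(g)>a(g)$. Corollary 2 of that paper deduces that full-support iterates become $\delta$-optimal within $\mathcal O(1/\log(1+(1-\gamma)\delta))$ steps. Both statements fail.

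**Theorem 1.** *For every $\gamma$ and $f$, there is an MDP with four states, two actions and an absorbing goal in which every full-support policy is suboptimal and has $d(g)<a(g)$. For KL, the MDP can be chosen so that the iterates retain full support and converge to the worst policy.*

We give the proof in Sec. 5.1.

### 4.2 A corrected theorem for the same algorithm

We add the following assumptions.

- **A1.** Transitions are deterministic. The initial state may be random.
- **A2.** Some action at $g$ keeps the agent at $g$.
- **A3.** The function $h\mapsto-f'(1/h)$ is concave on $(0,\infty)$.

A3 holds for KL, reverse KL, Pearson $\chi^2$, squared Hellinger and Jensen–Shannon. Up to positive scaling and additive constants, the respective functions are $\log h$, $h$, $-1/h$, $\sqrt h$ and $\log(1+h)$.

The improvement factor depends on how much $b$ varies among the successors of each state. Define

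$$\mathcal E(s)=\sum_{s'}P(s,s')\,b(s')\log\frac{b(s')}{(Pb)(s)},$$

omitting terms with $P(s,s')b(s')=0$.

**Theorem 2.** *Assume A1–A3, and let $\pi$ be suboptimal with full support. Then*

$$d(g)\ge C_\pi\,a(g),\qquad C_\pi=\exp\left(\frac{\gamma}{(1-\gamma)\,a(g)}\sum_s a(s)\,\mathcal E(s)\right)>1.\tag{2}$$

The idea is that the new policy is greedy for a value function determined by the gradient of $D_f$. With deterministic transitions, it remains greedy after any increasing transformation of that function. A suitable transformation eliminates $f$, and Jensen's inequality then gives (2). The proof is in App. A.1.

The bound can be attained. Suppose the start state leads either to an absorbing goal or to a dead end, and $\pi$ picks the goal with probability $t$. Then $a(g)=\gamma t$, $d(g)=\gamma$ and $C_\pi=1/t$.

### 4.3 A corrected target for all MDPs

The original argument uses $b$ through the bound $b(s)\le\gamma b(g)$ for $s\ne g$. Its conclusion becomes true if the target is built from this bound. Define the *flattened preimage* by

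$$\bar c(g)=a(g)/\bar Z,\qquad \bar c(s)=\gamma\,a(s)/\bar Z\quad(s\ne g),$$

where $\bar Z$ normalizes.

**Proposition 3.** *In any finite MDP and for any $f$, if $\pi$ is suboptimal with full support, the occupancy $d$ minimizing $D_f(d\,\|\,\bar c)$ satisfies $d(g)>a(g)$.*

**Corollary 4.** *Let $d_0,d_1,\dots$ be the occupancies produced by flattened KL matching from a full-support policy, and let $d^*$ be an optimal occupancy. For $k\ge1$,*

$$p^*-d_k(g)\le\frac{D_{\rm KL}(d^*\,\|\,d_0)}{k\log(1/\gamma)}.$$

Since $\delta\log(1/\gamma)\ge\log(1+(1-\gamma)\delta)$, this recovers the rate claimed for PIM. The price is that $\bar c$ no longer favors states near the goal over distant ones. Both proofs are in App. A.2.

## 5 COUNTEREXAMPLES

- **Q1** Does improvement survive stochastic transitions? (Sec. 5.1)
- **Q2** Does it survive if the agent must leave the goal? (Sec. 5.2)
- **Q3** Does it survive an arbitrary choice of divergence? (Sec. 5.3)

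Each answer is no, even when the other two assumptions of Theorem 2 hold.

### 5.1 Stochastic transitions (Q1)

*Proof of Theorem 1.* Take states $o,x,y,g$ and start at $o$. The transitions $x\to y\to g\to g$ do not depend on the action. At $o$, the *safe* action leads to $y$. The *risky* action leads to $x$ with probability $q$ and to $g$ otherwise.

Choose $0<q<1/(1+\gamma)$, and put $\varepsilon=1-q(1+\gamma)>0$ and $\kappa=\gamma(1-\gamma)$. Taking the risky action with probability $t$ gives the occupancy

$$d_t(o)=1-\gamma,\quad d_t(x)=\kappa qt,\quad d_t(y)=\kappa\big(1-(q+\varepsilon)t\big),\quad d_t(g)=\gamma^2+\kappa\varepsilon t.\tag{3}$$

Thus larger $t$ is strictly better.

Let the current policy have $t_0\in(0,1)$. Then $b(x)=\gamma^2$, $b(y)=\gamma$, $b(g)=1$ and $b(o)=d_{t_0}(g)$, so $Z\in[\gamma^2,1]$. Since $a/c=Z/b$, the convex function $\Phi(t)=D_f(d_t\,\|\,c)$ satisfies

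$$\frac{\Phi'(t_0)}{\kappa}=q\big[f'(Z/\gamma^2)-f'(Z/\gamma)\big]-\varepsilon\big[f'(Z/\gamma)-f'(Z)\big].\tag{4}$$

Both brackets are positive and continuous in $Z\in[\gamma^2,1]$. Take $q$ close enough to $1/(1+\gamma)$, and hence $\varepsilon$ small enough, that (4) is positive on this whole interval. Then, for every $t_0$, the minimizer satisfies $t_1<t_0$ and the goal occupancy strictly decreases.

For KL, a fair coin works for every $\gamma$. With $q=1/2$, (4) equals $\frac\gamma2\log(1/\gamma)$. Also $\Phi'(0+)=-\infty$, so $0<t_1<t_0$. Choosing actions uniformly at the other states therefore preserves full support. The objective $\Phi_k$ at iteration $k$ satisfies

$$\Phi_k'(t_{k+1})=0,\qquad \Phi_k'(t_k)=\tfrac{\kappa\gamma}{2}\log(1/\gamma).$$

If $t_k$ decreased to a positive limit, continuity would give these two derivatives the same limit. Hence $t_k\to0$, which is the worst policy. ∎

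**Where the original proof fails.** The paragraph "Constructing the descent direction" (Anonymous, 2026, App. B.4) moves mass from one state to the goal while fixing all other coordinates. It treats the result as an occupancy measure because the donor state is above its minimum feasible occupancy. This does not imply the flow constraints. In (3), every nonzero feasible direction changes all three of $x$, $y$ and $g$.

### 5.2 A goal that must be left (Q2)

Use KL and $\gamma=1/2$. Take the deterministic cycle $y\to g\to x_1\to x_2\to y$, start at $y$, and add an action that waits at $y$. In this order of states, the occupancies are

$$\big(1-\tfrac74z,\ z,\ \tfrac12z,\ \tfrac14z\big),\qquad 0\le z\le\tfrac4{15}.$$

Let $\pi$ wait with probability $1/5$, which is suboptimal. By (1), $b$ is proportional to $(1,\frac94,\frac14,\frac12)$. At the current policy, the derivative of the objective in $z$ is

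$$-\log\tfrac94+\tfrac12\log4+\tfrac14\log2=\tfrac14\log\frac{8192}{6561}>0.$$

The update therefore lowers $z=d(g)$.

### 5.3 An arbitrary divergence (Q3)

Let $\gamma=1/2$. From the start state $o$ there are two deterministic routes:

$$o\to y_3\to y_2\to y_1\to g,\qquad o\to z_5\to z_4\to z_3\to z_2\to z_1\to g.$$

At $g$, the agent may stay or move to $z_4$. Let $\pi$ take the long route with probability $1/8$ and always stay at $g$, so that $b=2^{-j}$ at states with index $j$. Let $d$ be the occupancy of the policy that takes the long route with probability $3/80$ and leaves $g$ with probability $48/577$. The flow equations give the first three rows below. The last row defines a cost $\ell$.

| | $z_1$ | $g$ | $z_2$ | $y_1$ | $z_3$ | $y_2$ | $z_4$ | $y_3$ | $z_5$ |
|---|---|---|---|---|---|---|---|---|---|
| $512\,a$ | 1 | 29 | 2 | 28 | 4 | 56 | 8 | 112 | 16 |
| $512\,d$ | 0.45 | 28.85 | 0.9 | 30.8 | 1.8 | 61.6 | 3.6 | 123.2 | 4.8 |
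| $d/(ab)$ | 0.9 | 577/580 | 1.8 | 2.2 | 3.6 | 4.4 | 7.2 | 8.8 | 9.6 |
| $\ell$ | −54 | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 8.5 |

The last two rows are strictly increasing, and $d/c=Zd/(ab)$. We can therefore choose a continuous, piecewise linear, strictly increasing $f'$ on $[0,\infty)$ with $f'(d/c)=\ell$ at these nine states. State $o$ has occupancy $1/2$ under every policy and can be ignored.

The discounted cost from $z_4$ to the goal is $5+\frac32+\frac14-\frac{54}8=0$, the same as staying at $g$. The cost from $y_3$ is $6+\frac42+\frac24=8.5$, the same as from $z_5$. All policies thus have the same expected cost. So the gradient of $D_f$ at $d$ is orthogonal to every feasible direction, and $d$ is the minimizer. Yet $d(g)<a(g)$.

To obtain full support, let $\pi$ leave $g$ with a small positive probability. The target $c$ is positive and varies continuously with $\pi$. The unique minimizer over the fixed compact polytope then varies continuously too, so the strict decrease persists.

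## 6 CONCLUSION AND FUTURE WORK

Exact preimage matching can make a policy worse, because the projection may give up goal mass to fit other states better. It does improve the policy for the usual divergences in deterministic problems where the agent can stay at the goal.

**Limitations.** Theorem 2 has stronger hypotheses than the original claim, and Proposition 3 concerns a different target. Theorem 2 is a one-step guarantee: we do not prove that unmodified PIM converges to an optimum under A1–A3. Our results concern exact updates in finite MDPs and do not dispute the experiments of Anonymous (2026).

## REFERENCES

Rishabh Agrawal, Jacob Fein-Ashley, and Paria Rashidinejad. Reinforcement learning from rich feedback with distributional DAgger. *arXiv:2606.05152*, 2026.

Anonymous. Deep exploration through preimage state distribution matching (PIM). Under review at ICLR 2027, 2026.

David Brandfonbrener, Alberto Bietti, Jacob Buckman, Romain Laroche, and Joan Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? *arXiv:2206.01079*, 2022.

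Matthew Brun and Xu Andy Sun. On the convergence of success conditioning for policy optimization. *arXiv:2610.03642*, 2026.

Shmuel Friedland and Samuel Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Mathematical Journal*, 42(3):459–490, 1975.

Gergely Neu, Anders Jonsson, and Vicenç Gómez. A unified view of entropy-regularized Markov decision processes. *arXiv:1705.07798*, 2017.

Keiran Paster, Sheila McIlraith, and Jimmy Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *arXiv:2205.15967*, 2022.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Daniel Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. *arXiv:2601.18175*, 2026.

Miroslav Štrupl, Francesco Faccio, Dylan R. Ashley, Rupesh Kumar Srivastava, and Jürgen Schmidhuber. Reward-weighted regression converges to a global optimum. In *AAAI Conference on Artificial Intelligence*, 2022.

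Raymond Tsao, Andrew Wagenmaker, and Sergey Levine. Learning process rewards via success visitation matching for efficient RL. *arXiv:2606.23640*, 2026.

Alexander Zimin and Gergely Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. In *Advances in Neural Information Processing Systems*, 2013.

## A THEORETICAL DERIVATIONS AND PROOFS

### A.1 Proof of Theorem 2

Work on $\mathcal S_+=\operatorname{supp}(c)$, the set of reachable states from which $g$ is reachable. It contains $g$, and it contains $\operatorname{supp}(\rho)$ because the step is defined. By A1, the feasible occupancies are those of the MDP restricted to moves within $\mathcal S_+$. Every state of $\mathcal S_+$ has such a move, by A2 in the case of $g$. For a function $F$ on $\mathcal S_+$, let $F^+(s)$ be its maximum over the successors of $s$ in $\mathcal S_+$.

Fix any $C>d(g)/a(g)$. It suffices to show that $C\ge C_\pi$ and $C_\pi>1$.

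**First-order optimality.** Put

$$m=\frac{C\,ab}{b(g)},\qquad h=\frac md,\qquad \theta=\frac{CZ}{b(g)},\qquad \phi(t)=f'(\theta)-f'(\theta/t).$$

Then $d/c=\theta/h$ and $h(g)>1$. The function $\phi$ is strictly increasing, is concave by A3, and vanishes at $1$. Multiplying $f$ by a positive constant, we may assume that $1$ is a supergradient of $\phi$ at $1$. Concavity then gives

$$\phi(t)-\phi(r)\le t-r\qquad\text{if }r=1\text{ or }t\le r\le1.\tag{5}$$

Where $d(s)=0$, set $h(s)=\infty$. In that event $\phi(\infty)$ is finite. Otherwise $f'(0+)=-\infty$, and mixing $d$ with a little of the uniform restricted policy's occupancy, which is positive on $\mathcal S_+$, would lower the objective.

First-order optimality says that the new policy is optimal from $\rho$ for the fixed reward $\phi(h(s))$ in the restricted MDP. Let $V$ be the optimal value function:

$$V=(1-\gamma)\phi(h)+\gamma V^+.\tag{6}$$

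Wherever $d(s)>0$, the new policy moves only to successors that maximize $V$. By A2, $V(g)\ge\phi(h(g))>0$.

**Rescaling the value function.** For $t>0$, define

$$W(t)=(1-\gamma)\sum_{n\ge0}\gamma^n\,\phi\big(\min\{1,t/\gamma^n\}\big).$$

This function is continuous, strictly increasing on $(0,1]$, and zero on $[1,\infty)$. It satisfies

$$W(t)=(1-\gamma)\phi(t)+\gamma W(t/\gamma)\qquad(0<t\le1).\tag{7}$$

Monotone convergence gives $W(0+)=\phi(0+)<\min_s\phi(h(s))\le\min_s V(s)$. We can therefore write

$$V=u+W(v),\qquad u=\max\{V,0\},\qquad 0<v\le1.$$

Both $u$ and $v$ are nondecreasing functions of $V$, so $V^+=u^++W(v^+)$. Also $u>0$ forces $v=1$. In particular, $v(g)=1$.

At a given state, let $\Delta=u-\gamma u^+$ and $\sigma=1-\gamma v^+/v$. Subtracting (7) at $t=v$ from (6) gives

$$\Delta=(1-\gamma)\big[\phi(h)-\phi(v)\big]+\gamma\big[W(v^+)-W(v/\gamma)\big].\tag{8}$$

The second bracket is positive if $\sigma<0$ and nonpositive otherwise. We claim that $\Delta\le(h-v)\sigma$ whenever $h$ is finite.

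1. *Suppose $\sigma<0$.* Then $v<1$, so $u=0$ and $\Delta\le0$. By (8), $h<v$. Hence $\Delta\le0<(h-v)\sigma$.
2. *Suppose $\sigma\ge0$ and $h<v$.* By (8) and (5), $\Delta\le(1-\gamma)(h-v)<0$. Thus $u^+>0$, so $v^+=1$ and $\sigma\le1-\gamma$. The claim follows because $h-v<0$.
3. *Suppose $\sigma\ge0$ and $h\ge v$.* If $u=0$, then $\Delta\le0\le(h-v)\sigma$. Otherwise $v=1$ and $\sigma\ge1-\gamma$, so (8) and (5) give $\Delta\le(1-\gamma)(h-1)\le(h-1)\sigma$.

Multiplying the claim by $d$ and rearranging gives

$$d\,\big[u+v-\gamma(u^++v^+)\big]\le m\,\sigma.\tag{9}$$

This also holds where $d=0$, because the reasoning in case 1 shows that $h=\infty$ forces $\sigma\ge0$.

On the support of $d$, the new policy's successors maximize $V$, and hence both $u$ and $v$. By its flow equation, the left side of (9) sums to $(1-\gamma)\rho\cdot(u+v)$. Dropping $u\ge0$ and substituting the definitions of $m$ and $\sigma$, we obtain

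$$\frac{(1-\gamma)\,b(g)}{C}\,\rho\cdot v+\gamma\sum_{s\in\mathcal S_+} a(s)b(s)\frac{v^+(s)}{v(s)}\le Z.\tag{10}$$

**Jensen's inequality on a circulation.** Form a directed multigraph on $\mathcal S_+$ with the following edges, omitting those of weight zero.

| Edge | Weight $\mu$ | Label $\lambda$ |
|---|---|---|
| move $s\to s'$ | $\gamma\,a(s)P(s,s')\,b(s')$ | $b(s')/(Pb)(s)$ |
| restart $g\to s'$ | $(1-\gamma)\rho(s')\,b(s')$ | $1/C$ |

By (1), the weight entering a state $s$ and the weight leaving it both equal $a(s)b(s)$. The total weight is $Z$, and the restart edges carry $(1-\gamma)a(g)$ of it.

Put $w=v/b$ and sum $\mu\lambda\,w(s')/w(s)$ over all edges $s\to s'$. Since $v(g)=1$, the restart edges contribute exactly the first term of (10). The moves from $s$ contribute

$$\gamma\,a(s)b(s)\sum_{s'\in\mathcal S_+}\frac{P(s,s')b(s')}{(Pb)(s)}\,\frac{v(s')}{v(s)}\le\gamma\,a(s)b(s)\frac{v^+(s)}{v(s)}.$$

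By (10), the whole sum is at most $Z=\sum\mu$. Jensen's inequality therefore gives

$$0\ge\sum_{\text{edges}}\mu\log\left(\lambda\,\frac{w(s')}{w(s)}\right)=\gamma\sum_s a(s)\mathcal E(s)-(1-\gamma)\,a(g)\log C.$$

The terms in $\log w$ cancel because inflow equals outflow at every state. This proves $C\ge C_\pi$.

**Strict improvement.** By strict convexity of $x\log x$, we have $\mathcal E(s)\ge0$, with equality only if $b$ is constant on the support of $P(s,\cdot)$. Since $\pi$ has full support, this support contains every successor of $s$, and $a$ is positive on every reachable state. If $C_\pi=1$, then $b$ would satisfy the Bellman optimality equation for goal reaching on the reachable states, making $\pi$ optimal. Hence $C_\pi>1$. ∎

### A.2 Proofs for the flattened preimage

**Proof of Proposition 3.** Since $a$ is positive on all reachable states, every occupancy $d'$ is feasible. The derivative of $D_f(\cdot\,\|\,\bar c)$ at $a$ in the direction $d'-a$ is

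$$-\eta\,\big(d'(g)-a(g)\big),\qquad \eta=f'(\bar Z/\gamma)-f'(\bar Z)>0.$$

This is negative when $d'$ is optimal, so $a$ is not the minimizer. By convexity,

$$0>D_f(d\,\|\,\bar c)-D_f(a\,\|\,\bar c)\ge-\eta\,\big(d(g)-a(g)\big).\qquad∎$$

**Proof of Corollary 4.** Since $f'(0+)=-\infty$, every $d_k$ is positive on the reachable states. The preceding proof shows that $d_k(g)$ increases unless $d_k$ is optimal, in which case $d_{k+1}=d_k$.

Up to a constant, the objective at step $k$ is $D_{\rm KL}(d\,\|\,d_k)-d(g)\log(1/\gamma)$. First-order optimality at $d_{k+1}$ in the direction of $d^*$ gives

$$\log(1/\gamma)\,\big(p^*-d_{k+1}(g)\big)\le\sum_s\big(d^*(s)-d_{k+1}(s)\big)\log\frac{d_{k+1}(s)}{d_k(s)}\le D_{\rm KL}(d^*\,\|\,d_k)-D_{\rm KL}(d^*\,\|\,d_{k+1}).$$

Summing over the first $k$ steps and using monotonicity proves the bound. ∎
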